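# Inverse Median Location Problems with Variable Coordinates: A Short Proof by Majorities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n+1$ weighted points, the inverse 1-median problem with variable coordinates asks for a cheapest way to move $n$ of them, within given bounds, so that the remaining one is a 1-median. Baroughi Bonab, Burkard and Alizadeh proved that this problem is $\mathcal{NP}$-hard under the rectilinear norm in $\mathbb{R}^d$ and under the Chebyshev norm in the plane. For integer weights with sum $W$, they solved these cases in $O(dnW)$ and $O(nW^2)$ time, respectively. We derive both theorems from one reduction, in which a weighted majority of the points is chosen for each coordinate. One recursion without case distinctions solves the reduced problem. The reduction also shows that under the Chebyshev norm in the plane it is $\mathcal{NP}$-hard even to decide feasibility. Short proofs of their $O(dn)$ bounds, for the rectilinear norm with equal weights and for the squared Euclidean norm, are included.

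**Keywords:** Inverse optimization, 1-median, weighted majority, dynamic programming

## 1 Introduction

Inverse optimization starts from a desired solution and looks for the cheapest change of the data that makes it optimal. Burton and Toint [6] studied this question for shortest paths in 1992. Cai, Yang and Zhang [7] showed that an inverse center location problem on directed graphs is $\mathcal{NP}$-hard. Burkard, Pleschiutschnig and Zhang [5] gave $O(n\log n)$ algorithms for inverse 1-median problems with variable weights on trees and in the rectilinear plane. Heuberger [12] surveys the early work.

Baroughi Bonab, Burkard and Alizadeh [2] let the coordinates vary instead. Their main results are the $\mathcal{NP}$-hardness and pseudo-polynomial solvability of this problem under the rectilinear norm (their Theorem 3.4) and under the Chebyshev norm in the plane (their Theorem 5.5). In 2025, Tour-Savadkoohi and Fathali [13] described [2] as the only earlier paper on the problem, and we know of no other proof of these theorems. All comparisons below refer to the report of April 2009. The journal version adds a fully polynomial time approximation scheme for the rectilinear norm and, as we recall it, excludes one for the Chebyshev norm. We do not treat approximation.

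The proof in [2] repairs the violated optimality conditions. For the Chebyshev norm it distinguishes one violated condition from two. In the latter case it sorts the movable points into four classes and sets up an integer program with conflict constraints. Each class then receives its own initialization and its own recursion.

In this paper we choose instead the entire majority that certifies optimality. A point that is already on the correct side joins it for free, and a forbidden move has infinite price. The target weight is then always $W/2$. The cases, the classes and the conflict constraints disappear, and one argument covers the line and the plane. The running times are those of [2].

Several ingredients are known. From [2] we keep the separation into coordinates, the rotation of the plane, the link with knapsack problems, and the idea that a coordinate either stays or moves to that of the prescribed point. The median criterion and the rotation are classical [11], and the recursion is of Bellman's type [3]. On a line, our reduced problem is the bribery problem for two candidates of Faliszewski, Hemaspaandra and Hemaspaandra [9]. In Section 3.1 we use their device of making prices equal to weights [9, Theorem 3.2].

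Only two results are used without proof:

- PARTITION is $\mathcal{NP}$-complete [10]. It asks whether given positive integers $a_1,\dots,a_n$ can be split into two parts of equal sum.
- The $k$-th smallest of $n$ numbers can be found in $O(n)$ time [4].

Section 2 contains the model, the reduction and the recursion. Sections 3, 4 and 5 deal with the rectilinear, the squared Euclidean and the Chebyshev norm. Section 4 is not needed for the two main theorems. Every statement is proved in the text that precedes it.

## 2 The inverse 1-median problem and the majority problem

Let $P_i=(x_{i1},\dots,x_{id})$, $i=0,\dots,n$, be distinct points with weights $w_i\ge 0$. We translate $P_0$ to the origin. Write $w(M)=\sum_{i\in M}w_i$, and let $W$ be the total weight. We assume $W>0$, since otherwise nothing has to move. Running times count arithmetic operations and comparisons. As in [2], a time bound that involves $W$ refers to integer weights.

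Moving $P_i$ by a vector $v$ costs $g_i(v)\in[0,\infty]$, where $\infty$ marks a forbidden move. The inverse 1-median problem is to find $q_0,\dots,q_n\in\mathbb{R}^d$ that solve

$$
\begin{aligned}
\text{(P)}\quad\text{minimize}\quad&\sum_{i=0}^n g_i(q_i)\\
\text{subject to}\quad&\text{the origin minimizes } f(y)=\sum_{i=0}^n w_i\operatorname{dist}(P_i+q_i,\,y)\ \text{ on }\mathbb{R}^d .
\end{aligned}
$$

We call an instance *feasible* if its optimal value is finite. For the rectilinear and the squared Euclidean norm, the costs and bounds of [2] amount to

$$
g_i(v)=\sum_{j=1}^d g_{ij}(v_j),\qquad
g_{ij}(t)=\begin{cases}c_{ij}^+\,t&\text{if }0\le t\le u_{ij}^+,\\ c_{ij}^-\,|t|&\text{if }-u_{ij}^-\le t\le 0,\\ \infty&\text{otherwise.}\end{cases}\tag{1}
$$

For the Chebyshev norm they amount to

$$
g_i(v)=\begin{cases}c_i\|v\|_\infty&\text{if }\|v\|_\infty\le u_i,\\ \infty&\text{otherwise.}\end{cases}\tag{2}
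$$

All coefficients and bounds are nonnegative, and bounds may be infinite. For $i=0$ we set them to zero, which keeps $P_0$ fixed.

In the rest of this section distances are rectilinear. We require only that the costs be *monotone*: $g_i(v')\le g_i(v)$ whenever each $v'_j$ lies between $0$ and $v_j$, endpoints included. The costs (1) are monotone.

Call $M\subseteq\{0,\dots,n\}$ a *majority* if $w(M)\ge W/2$. Let $z_{ij}=x_{ij}+q_{ij}$ be the new coordinates. Then $f(y)=\sum_j h_j(y_j)$ with the convex functions $h_j(t)=\sum_i w_i|z_{ij}-t|$. For small $t>0$,

$$
h_j(\pm t)-h_j(0)=t\,\bigl(2\,w(\{i:\pm z_{ij}\le 0\})-W\bigr).
$$

A local minimum of a convex function is global, so we obtain the classical criterion.

**Lemma 2.1** *(Optimality criterion) Under the rectilinear norm, the origin minimizes $f$ if and only if, for every $j$, both $\{i:z_{ij}\le0\}$ and $\{i:z_{ij}\ge0\}$ are majorities.*

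The sets $\{i:x_{ij}\le0\}$ and $\{i:x_{ij}\ge0\}$ cover all indices, so one of them is a majority from the start. Reversing an axis preserves distances and monotonicity. Hence we may assume that

$$
\{i:x_{ij}\le0\}\ \text{ is a majority for every } j.\tag{3}
$$

To join the opposite majority on axis $j$, point $i$ has to advance by $\delta_{ij}=\max(0,-x_{ij})$. Let $s\in\{0,1\}^d$ indicate the axes on which it joins. The corresponding move and its *price* are

$$
v_i(s)=(s_1\delta_{i1},\dots,s_d\delta_{id}),\qquad p_i(s)=g_i(v_i(s)).
$$

The *majority problem* is to find $s_0,\dots,s_n\in\{0,1\}^d$ that solve

$$
\text{(M)}\quad\text{minimize}\quad\sum_{i=0}^n p_i(s_i)\qquad\text{subject to}\quad\sum_{i=0}^n w_is_{ij}\ge \frac W2\quad\text{for } j=1,\dots,d.
$$

Suppose that $(s_i)$ satisfies the constraints of (M), and put $q_i=v_i(s_i)$. Then $z_{ij}\ge0$ whenever $s_{ij}=1$, and $z_{ij}\le0$ whenever $x_{ij}\le0$. By (3) and Lemma 2.1, $(q_i)$ satisfies the constraint of (P). The two objective values are equal.

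Conversely, suppose that $(q_i)$ satisfies the constraint of (P). Put $s_{ij}=1$ if $z_{ij}\ge0$, and $s_{ij}=0$ otherwise. By Lemma 2.1 the constraints of (M) hold. If $s_{ij}\delta_{ij}\ne0$, then $0<s_{ij}\delta_{ij}=-x_{ij}\le q_{ij}$. Monotonicity therefore gives $p_i(s_i)\le g_i(q_i)$ for every $i$. This proves the reduction.

**Lemma 2.2** *Under the rectilinear norm, with monotone costs and axes oriented as in (3), problems* (P) *and* (M) *have the same optimal value. If $(s_i)$ is optimal for* (M)*, then $(v_i(s_i))$ is optimal for* (P)*.*

Now let the weights be integers, and put $m=\lceil W/2\rceil$. For $b\in\{0,\dots,m\}^d$, let $F_k(b)$ be the least value of $\sum_{i<k}p_i(s_i)$ subject to $\sum_{i<k}w_is_i\ge b$, componentwise. Thus $F_0(0)=0$, and $F_0(b)=\infty$ for $b\ne0$. If point $k$ chooses $s$, the earlier points must supply $(b-w_ks)^+$, where $^+$ replaces negative components by zero. Hence

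$$
F_{k+1}(b)=\min_{s\in\{0,1\}^d}\Bigl\{p_k(s)+F_k\bigl((b-w_ks)^+\bigr)\Bigr\},\qquad k=0,\dots,n.\tag{4}
$$

The optimal value of (M) is $F_{n+1}(m,\dots,m)$, and tracing back the minimizers gives an optimal solution. Recursion (4) fills $(n+1)(m+1)^d$ entries, each a minimum of $2^d$ terms. With Lemma 2.2 we obtain

**Proposition 2.3** *Let $d$ be fixed, let the weights be integers, and let the costs be monotone and computable in constant time. Then* (P) *under the rectilinear norm can be solved, or found infeasible, in $O(nW^d)$ time.*

## 3 The problem under the rectilinear norm

Here the costs are given by (1). They are sums over the coordinates, and Lemma 2.1 constrains each coordinate separately. So (P) splits into $d$ problems on a line. On a line, (M) asks for a majority $M$ that minimizes $\sum_{i\in M}p_i(1)$, because $p_i(0)=0$.

### 3.1 Arbitrary weights

Proposition 2.3 solves each of the $d$ problems in $O(nW)$ time.

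For hardness, take an instance $a_1,\dots,a_n$ of PARTITION and put

$$
w_0=0,\qquad w_i=a_i,\qquad P_i=(-i,\dots,-i)\quad\text{for } i=1,\dots,n.\tag{5}
$$

The points are distinct, (3) holds, and $\delta_{ij}=i$. For $i\ge1$ choose $c_{ij}^\pm=a_i/i$ and any bounds $u_{ij}^\pm\ge i$. On each axis the price of a majority then equals its weight. So the optimal value is at most $dW/2$ exactly if some set has weight $W/2$, that is, if PARTITION has a solution. We have proved

**Theorem 3.1** ([2, Theorem 3.4]) *For every $d\ge1$, the inverse 1-median problem in $\mathbb{R}^d$ under the rectilinear norm, with costs (1), is $\mathcal{NP}$-hard. For integer weights it can be solved in $O(dnW)$ time.*

### 3.2 Equal weights

With equal weights, the majorities are the sets of at least $\lceil (n+1)/2\rceil$ indices. Prices are nonnegative, so on each axis it is optimal to take the $\lceil (n+1)/2\rceil$ smallest ones. One selection and one scan find them, which gives

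**Theorem 3.2** ([2, Theorem 3.8]) *With equal weights, the problem of Theorem 3.1 can be solved in $O(dn)$ time.*

## 4 The problem under the squared Euclidean norm

We include this case for completeness. As in [2], it is a continuous knapsack problem, which we solve by Dantzig's rule [8] and the halving method of Balas and Zemel [1].

Since $f(y)=f(0)-2\langle y,\sum_iw_i(P_i+q_i)\rangle+W\|y\|_2^2$, the origin minimizes $f$ exactly if $\sum_iw_i(P_i+q_i)=0$. With costs (1) the problem again splits into $d$ problems on a line, and we drop the index $j$. Orient the line so that $D=-\sum_iw_ix_i\ge0$. The constraint is then $\sum_iw_iq_i=D$.

Points of weight zero stay where they are and are discarded. If $D=0$, nothing moves. If $D>\sum_iw_iu_i^+$, the instance is infeasible. Otherwise choose $\lambda$ among the ratios $r_i=c_i^+/w_i$ so that

$$
\sum_{r_i<\lambda}w_iu_i^+<D\le\sum_{r_i\le\lambda}w_iu_i^+ .\tag{6}
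$$

Put $q_i=u_i^+$ if $r_i<\lambda$, and $q_i=0$ if $r_i>\lambda$. Raise the other $q_i$ one after another from $0$ towards $u_i^+$ until the constraint holds.

The function $g_i(t)-\lambda w_it$ equals $w_i(r_i-\lambda)t$ on $[0,u_i^+]$ and is nonnegative elsewhere, so $q_i$ minimizes it. Summing over $i$ shows that $(q_i)$ is optimal, because the subtracted terms add up to $\lambda D$ for every solution of the constraint.

To find $\lambda$, test the median of the ratios in (6). If the left inequality fails, keep only the smaller ratios. If the right one fails, subtract the right-hand sum from $D$ and keep only the larger ratios. Each round takes linear time and, unless it finds $\lambda$, discards at least half of the remaining indices. The total time per line is $O(n)$, and we obtain

**Theorem 4.1** ([2, Theorem 4.4]) *The inverse 1-median problem in $\mathbb{R}^d$ under the squared Euclidean norm, with costs (1), can be solved in $O(dn)$ time.*

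## 5 The problem under the Chebyshev norm

### 5.1 Arbitrary weights and bounds

Let $d=2$, and let the costs be given by (2). The identity $|a|+|b|=\max(|a+b|,|a-b|)$ shows that the linear bijection

$$
T(x,y)=\Bigl(\frac{x+y}2,\ \frac{x-y}2\Bigr)
$$

satisfies $\|Tv\|_1=\|v\|_\infty$. Applying $T$ to all points and moves gives an equivalent rectilinear instance with costs

$$
g_i(v)=\begin{cases}c_i\|v\|_1&\text{if }\|v\|_1\le u_i,\\ \infty&\text{otherwise.}\end{cases}\tag{7}
$$

These costs are monotone, so Proposition 2.3 solves the instance in $O(nW^2)$ time.

For hardness, take the weights of (5), the points $P_i=(-2i,0)$, the bounds $u_i=i$, and any cost coefficients. The map $T$ sends these points to those of (5). For $i\ge1$, the price $p_i(s)$ is finite exactly if $s\ne(1,1)$: the point can join the majority on either axis, but not on both. By Lemma 2.2, the instance is feasible exactly if $\{1,\dots,n\}$ contains two disjoint majorities. Two such sets have weight $W/2$ each, so this happens exactly if PARTITION has a solution. We have proved

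**Theorem 5.1** (contains [2, Theorem 5.5]) *The inverse 1-median problem in the plane under the Chebyshev norm, with costs (2), is $\mathcal{NP}$-hard, and so is deciding whether an instance is feasible. For integer weights the problem can be solved in $O(nW^2)$ time.*

### 5.2 Equal weights and unbounded moves

Equal weights can be scaled to $1$. Then $W=n+1$, and Theorem 5.1 takes $O(n^3)$ time.

If $u_i=\infty$ for all $i\ge1$, then (7) has the form (1) with $c_{ij}^\pm=c_i$, so the algorithms of Section 3 apply. Moreover, the hard instance of Section 3.1 with $d=2$ and infinite bounds has the form (7) with $c_i=a_i/i$. Its preimage under $T$ is an unbounded Chebyshev instance. This gives

**Proposition 5.2** ([2, Propositions 5.6 and 5.7]) *With equal weights, the problem of Theorem 5.1 can be solved in $O(n^3)$ time. Without bounds on the moves of $P_1,\dots,P_n$, the weighted problem remains $\mathcal{NP}$-hard. It can then be solved in $O(nW)$ time for integer weights, and in $O(n)$ time for equal weights.*

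## 6 Conclusions

Under the rectilinear norm with monotone costs, making a given point a 1-median amounts to choosing one majority per axis at the least total price. This fact and recursion (4) give both pseudo-polynomial algorithms of [2], and the point set (5) gives all the hardness statements. Under the Chebyshev norm in the plane, the bounds can force the two majorities to be disjoint, which is why feasibility alone is hard there.
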